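# Residuals of Permuted Data via Rotational Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper seeks a short proof of the main theorem of Xie and Fan (2024): when a vector from a random subspace is partially permuted and projected back onto the subspace, the largest residual tends to lie at a permuted coordinate. The theorem makes five assertions, one about this probability and four about the residual variances. Three are false as literal inequalities, so the theorem cannot be proved exactly as printed. We give an elementary three-step argument that determines the law of the unshuffled variance and both mean variances exactly. It proves four of the five assertions as approximations with error bounds. The fifth, a tail bound, fails by an unbounded factor, and we prove a corrected version.

## 1 Introduction

### 1.1 Background and Motivation

Permuted entries arise in record linkage and de-anonymization. To assign a permuted vector to one of several subspaces, Xie and Fan (2024) repeatedly fit it by least squares and discard the coordinates with the largest residuals. Their Theorem 1 addresses the basic question about this procedure: for the correct subspace, is the first discarded coordinate a shuffled one?

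### 1.2 Related Work

The elimination procedure goes back to Yao, Peng, and Tsakiris (2021). The only derivation of the theorem known to us is that of Xie and Fan. It uses normal approximations to maxima, matrix variate beta distributions, approximate third moments, independence approximations and an empirical correction factor. Its authors present it as approximate.

The closest other calculation is that of Slawski, Diao, and Ben-David (2019, Proposition 2). For a shuffled fraction $p$, they show that least squares shrinks the coefficients by $1-p$ and gains a covariance term proportional to $p(2-p)$. Both factors reappear below. Mazumder and Wang (2021) and Ota and Imaizumi (2026) analyze other procedures for partially permuted regression.

Our tools are classical. They are the beta law of a random projection (Frankl and Maehara 1990), its symmetry about the projected vector (see Qi and Hughes 2012), the simplest case of the two-subspace decomposition (Halmos 1969), and a Chernoff bound like that of Dasgupta and Gupta (2003). Controlling maxima through the hazard rate is also a known idea (Boucheron and Thomas 2012). We prove the forms that we need.

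### 1.3 Contributions of This Work

We reduce the variance at an unshuffled coordinate to three independent scalars, and obtain the mean variance at a shuffled coordinate by subtraction. No matrix variate distribution or limit theorem for order statistics is needed. The exact formulas show in what sense each printed estimate holds. As a supplement, we prove the probability assertion asymptotically without assuming independent residuals.

## 2 Methodology

### 2.1 Problem Formulation

We use the model in the appendix of Xie and Fan. Let $1\le r<M$, let $U\in\mathbb R^{M\times r}$ be Haar distributed with orthonormal columns, and put $H=UU^\top$. Let $y=U\beta$, where $\beta\sim\mathcal N(0,I_r/r)$ is independent of $U$.

A permutation $\pi$ fixes each index in $\mathcal A=\{1,\dots,M_1\}$. On the set $\mathcal O$ of the other $M_2=M-M_1$ indices, it has no cycles of length one or two. Thus $M_2\ge3$. We take $M_1\ge2$, so that $\rho(M_1)$ below is finite. With $\tilde y=Py$ and $(Py)_i=y_{\pi(i)}$, define

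$$
z=(I-H)\tilde y,\qquad \hat j=\operatorname*{argmax}_j|z_j|,\qquad \sigma_j^2=\operatorname{Var}(z_j\mid U).
$$

The unshuffled and shuffled variances are $\sigma_\xi^2=\sigma_1^2$ and $\sigma_\eta^2=\sigma_M^2$. The printed definition of $\hat j$ uses $y-H\tilde y$. We read this as a misprint, since the algorithm, assumptions and derivation of Xie and Fan all use $z$.

Throughout,

$$
d=M-r,\qquad p=M_2/M,\qquad q=r/M,\qquad S=I-\tfrac12(P+P^\top).
$$

### 2.2 Proposed Method

**Step 1: Separating the maxima.** Two tangent lines, one to the Gaussian tail and one to its logarithm, place a threshold between the largest residuals on $\mathcal A$ and $\mathcal O$.

**Step 2: Splitting the projection.** For an unshuffled coordinate vector $e$, we split off the direction of $He$. The rest of $H$ is again a uniform projection, which gives the law of $\sigma_\xi^2$.

**Step 3: Summing the variances.** The variances have total mean $\mathbb E\|z\|^2$. Subtracting the unshuffled part gives $\mathbb E\sigma_\eta^2$.

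## 3 Theory for Outlier Classification

Xie and Fan derive their variance estimates from the model above. For the probability assertion they use two assumptions, which we combine.

**Assumption 1.** The $z_j$ are independent centered Gaussians, with a fixed variance $\sigma_\xi^2>0$ on $\mathcal A$ and a fixed variance $\sigma_\eta^2>0$ on $\mathcal O$.

This is an idealization, because given $U$ the actual residual lies in a subspace of dimension at most $r$. We too use it only for the probability assertion.

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Put $\rho(m)=\Phi^{-1}(1-1/m)$, $\psi(m)=1/(m\phi(\rho(m)))$, and

$$
T=\frac{\sigma_\eta\rho(M_2)-\sigma_\xi\rho(M_1)}{\sqrt{\sigma_\eta^2\psi^2(M_2)+\sigma_\xi^2\psi^2(M_1)}},\qquad
\theta=\frac{rdM_2}{M^2(M-1)(M+2)}.
$$

The five assertions in their main text, offered there as approximations, are

$$
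\Pr(\hat j\in\mathcal O)\approx2\Phi(T)-1, \tag{X0}
$$

$$
\Pr(\sigma_\xi^2<C\theta)>1-\delta,\qquad C\le2+6(1+\sqrt2)\sqrt{\frac d{rM_2M}},\quad\delta\approx0.0054, \tag{X1}
$$

$$
\mathbb E\sigma_\xi^2\le R_2:=\theta+\theta\sqrt{\frac{6d}{r(M+2)}}+\frac{M_2^2}{M^3}, \tag{X2}
$$

$$
\mathbb E\sigma_\eta^2\ge R_3:=\frac2M-\frac{2(M_2M+M-4)d}{M^2(M-1)(M+2)}+\frac\gamma{M_2}, \tag{X3}
$$

$$
\mathbb E\sigma_\eta^2\approx R_4:=\frac{2M-M_2}{M^2}\left[\frac{d^2}{M^2}+\frac{2rd}{M^2(M+2)}+\frac{(M_2-1)rd}{M(M-1)(M+2)}\right]. \tag{X4}
$$

Here $\gamma$ is their ratio of multivariate gamma functions:

$$
\gamma=\prod_{i=0}^{r-1}\frac{\Gamma(\frac{r-i}2+\frac3r)\,\Gamma(\frac{M-i}2)}{\Gamma(\frac{M-i}2+\frac3r)\,\Gamma(\frac{r-i}2)}.
$$

Our main result holds for all admissible $M$, $r$ and $\pi$.

**Theorem 1.** *(a) Under Assumption 1,*

$$
\Pr(\hat j\notin\mathcal O)\le3e^{-T/\sqrt2},\qquad
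\bigl|\Pr(\hat j\in\mathcal O)-(2\Phi(T)-1)\bigr|\le3e^{-T/\sqrt2}.
$$

*The remaining parts hold in the model of Section 2.1.*

*(b) There are independent variables $h\sim\mathrm{Beta}(\frac r2,\frac d2)$, $b\sim\mathrm{Beta}(\frac{r-1}2,\frac{d-1}2)$ and $D=v^\top Sv$, with $v$ a uniform unit vector in $e_1^\perp$, such that*

$$
\sigma_\xi^2=\frac{h(1-h)}r\Bigl[(1-h)D^2+bD(2-D)\Bigr]. \tag{1}
$$

*A beta variable with first parameter zero means $0$, and one with second parameter zero means $1$.*

*(c) The means are*

$$
\mathbb E\sigma_\xi^2=\omega M_2\Lambda,\qquad \mathbb E\sigma_\eta^2=\omega\,(M+M_1+1-M_1\Lambda), \tag{2}
$$

*where*

$$
\omega=\frac d{(M-1)M(M+2)},\qquad
\Lambda=\frac1{M+1}\left[\frac{(d+2)(M_2+3)}{M+4}+\frac{(r-1)(2M-M_2-1)}{M-2}\right].
$$

*(d) Fix $t>0$ and write $\langle a\rangle=(\sqrt a+t)^2$. With probability at least $1-4e^{-t^2/2}$,*

$$
\sigma_\xi^2\le\frac{4\langle r\rangle\langle d\rangle\langle M_2/2\rangle}{rM^2(M-1)}\left[\frac{\langle r-1\rangle}{M-2}+\frac{\langle d\rangle\langle M_2/2\rangle}{M(M-1)}\right]. \tag{3}
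$$

Part (a) is (X0) with an error bound. Part (d) corrects (X1). At $t=3.7$ its failure probability is below $0.0054$, and as $r,d,M_2\to\infty$ its right side is asymptotic to

$$
2\theta+\frac{d^2M_2^2}{M^5}.
$$

The first term is asymptotically the printed threshold. The second is absent from (X1). The other three assertions follow from (2) in the following form.

**Corollary 1.** *Put $V_\xi=(1-q)^2p^2+q(1-q)p(2-p)$ and $V_\eta=V_\xi+2(1-q)^2(1-p)$. With absolute implied constants,*

$$
M\,\mathbb E\sigma_\xi^2=V_\xi+O(1/M),\qquad M\,\mathbb E\sigma_\eta^2=V_\eta+O(1/M), \tag{4}
$$

$$
\mathbb E\sigma_\xi^2\le R_2+\theta\le\Bigl(1+\frac r{r+M_2}\Bigr)R_2, \tag{5}
$$

$$
M(\mathbb E\sigma_\eta^2-R_3)=p^2+O(q+q^3/p), \tag{6}
$$

$$
\frac{\mathbb E\sigma_\eta^2}{R_4}=1-\varepsilon+O\Bigl(\frac1{\max(d,M_2)}\Bigr),\qquad
\varepsilon=\frac{p(1-p)(1-q)}{(2-p)(1-q+pq)}\le3-2\sqrt2<0.172. \tag{7}
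$$

In particular, (X2) and (X3) hold up to a factor $1+o(1)$ when $r=o(M_2)$, the low-rank regime assumed in the appendix of Xie and Fan. For fixed proportions, (X0) also holds without Assumption 1.

**Theorem 2.** *In the model of Section 2.1, let $M\to\infty$ with $p\to p_0\in(0,1)$ and $q\to q_0\in[0,1)$. Then $\Pr(\hat j\in\mathcal O)\to1$. If $T$ is evaluated at the mean variances (2), then also $2\Phi(T)-1\to1$.*

The proofs are in the Appendix.

## 4 Evaluation of the Printed Estimates

The next result shows that the theorem does need correcting.

**Proposition 1.** *In (i) and (ii), let $M\to\infty$ through multiples of four.*

1. *If $r=M_2=M/4$, then (X1), (X2) and (X3) all fail for large $M$.*
2. *If $r=\lfloor\sqrt M\rfloor$ and $M_2=M/4$, then $\Pr(\sigma_\xi^2<C\theta)\to0$ for every constant $C$.*
3. *Under Assumption 1, if $M_1=M_2$ is fixed and $\sigma_\eta/\sigma_\xi\downarrow1$, the two sides of (X0) tend to $1/2$ and $0$.*

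*Proof.* In the first two cases, Lemma 1 of the Appendix shows that $h$, $b$ and $D$, each divided by its mean, tend to $1$ in probability. Hence (1) gives $M\sigma_\xi^2-V_\xi\to0$ in probability. In the first case, this and (4) give the following limits.

| Assertion | Quantity | True limit | Printed bound, times $M$, in the limit |
|---|---|---|---|
| (X1) | $M\sigma_\xi^2$ | $30/256$ | upper bound of at most $24/256$ |
| (X2) | $M\,\mathbb E\sigma_\xi^2$ | $30/256$ | upper bound of $28/256$ |
| (X3) | $M\,\mathbb E\sigma_\eta^2$ | $246/256$ | lower bound of at least $416/256$ |

In the second case, $M\sigma_\xi^2\to1/16$ while $M\theta\to0$. In the third, $T\to0$, and the probability tends to $1/2$ by symmetry and continuity. ∎

The gap is large at practical sizes. For $M=2016$, $r=8$ and $M_2=806$, the dimensions of the face experiment of Xie and Fan, (2) gives $\mathbb E\sigma_\xi^2\approx102\,\theta$, whereas (X1) has $C<2.2$.

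## 5 Conclusion and Future Directions

Rotational symmetry gives exact formulas in place of the approximate variance estimates. The printed inequalities need the corrections above, but their qualitative conclusion holds. Like the original theorem, our results concern only the first elimination with the true subspace. Later eliminations use rows selected from the data and require a further argument.

## Appendix A: Theory

Sections A.1–A.3 prove Theorem 1.

### A.1 The Largest Residual

*Proof of Theorem 1(a).* Both bounds are trivial for $T\le0$, so assume $T>0$. Let $Q=1-\Phi$. For $m\ge2$, abbreviate $\rho=\rho(m)\ge0$ and $\psi=\psi(m)$, and set $G(s)=mQ(\rho+s\psi)$. Then $G(0)=1$ and $G'(0)=-1$.

The function $Q$ is log-concave, since $xQ(x)\le\phi(x)$, and it is convex on $[0,\infty)$. The tangent lines to $\log G$ and $G$ at zero therefore give, for $s\ge0$,

$$
G(s)\le e^{-s},\qquad G(-s)\ge1+s\quad\text{if }\rho-s\psi\ge0.
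$$

So the largest absolute value $W_m$ of $m$ independent standard Gaussians satisfies

$$
\Pr(W_m\ge\rho+s\psi)\le2e^{-s},\qquad \Pr(W_m\le\rho-s\psi)\le e^{-s}. \tag{8}
$$

The first is a union bound. The second probability is zero if $\rho-s\psi<0$, and otherwise equals $(1-2G(-s)/m)^m\le e^{-2G(-s)}$.

Take $s=T/\sqrt2$. By Cauchy–Schwarz and the definition of $T$,

$$
\sigma_\xi\bigl(\rho(M_1)+s\psi(M_1)\bigr)\le\sigma_\eta\bigl(\rho(M_2)-s\psi(M_2)\bigr).
$$

Hence (8) gives $\Pr(\hat j\notin\mathcal O)\le3e^{-s}$. The upper bound on $G$ with $m=2$ also gives $2Q(T)\le e^{-T\sqrt{2/\pi}}\le e^{-s}$. Thus both sides of (X0) lie in $[1-3e^{-s},1]$. ∎

### A.2 Prerequisite Knowledge

**Lemma 1.** *Let $x$ be a uniform unit vector in $\mathbb R^N$, and let $A$ be symmetric with trace $a$. Then*

$$
\mathbb E\,x^\top Ax=\frac aN,\qquad \mathbb E(x^\top Ax)^2=\frac{a^2+2\operatorname{tr}A^2}{N(N+2)}.
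$$

*If $0\preceq A\preceq I$ and $t>0$, then $\Pr\bigl(Nx^\top Ax>(\sqrt a+t)^2\bigr)\le e^{-t^2/2}$.*

*Proof.* Write a standard Gaussian vector as $g=\|g\|x$, with $\|g\|$ independent of $x$. The form $g^\top Ag$ has mean $a$ and variance $2\operatorname{tr}A^2$. Dividing its moments by $\mathbb E\|g\|^2=N$ and $\mathbb E\|g\|^4=N(N+2)$ gives the identities.

For the tail, assume $a>0$ and let $a_i\in[0,1]$ be the eigenvalues. For $0\le\lambda<1/2$, Jensen's inequality and concavity of the logarithm give

$$
\mathbb Ee^{\lambda Nx^\top Ax}\le\mathbb Ee^{\lambda g^\top Ag}=\prod_i(1-2\lambda a_i)^{-1/2}\le(1-2\lambda)^{-a/2}.
$$

Choose $1-2\lambda=(1+\tau)^{-2}$ with $\tau=t/\sqrt a$. Markov's inequality bounds the tail by $(1+\tau)^ae^{-a\tau-a\tau^2/2}\le e^{-t^2/2}$. ∎

Call a random orthogonal projection $H$ of rank $n$ in $\mathbb R^N$ *uniform* if its law is invariant under orthogonal conjugation. For a fixed unit vector $e$, the variable $\|He\|^2$ then has the law of $x_1^2+\dots+x_n^2$, namely $\mathrm{Beta}(\frac n2,\frac{N-n}2)$. In particular, Lemma 1 applies to such beta variables.

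**Lemma 2.** *Let $0<n<N$ and $h=\|He\|^2$. Then*

$$
He=he+\sqrt{h(1-h)}\,v,\qquad H=uu^\top+H',\qquad u=\sqrt h\,e+\sqrt{1-h}\,v,
$$

*where $v$ is a uniform unit vector in $e^\perp$, independent of $h$. Given $(h,v)$, the projection $H'$ is uniform of rank $n-1$ on $\{e,v\}^\perp$.*

*Proof.* Almost surely $0<h<1$. The unit vector $u=He/\sqrt h$ has $e^\top u=\sqrt h$, which defines $v$. The projection $H'=H-uu^\top$ annihilates $u$ and $e$, hence also $v$.

Orthogonal maps fixing $e$ preserve $h$ and the law of $H$, so $v$ is uniform given $h$. Those that also fix $v$ act as the full orthogonal group of $\{e,v\}^\perp$, so $H'$ is uniform given $(h,v)$. ∎

### A.3 The Target Expression

Since $z=(I-H)PU\beta$,

$$
r\sigma_j^2=\|HP^\top(I-H)e_j\|^2. \tag{9}
$$

The rows of $S$ indexed by $\mathcal A$ vanish. Every other row has diagonal entry $1$ and two entries $-1/2$. Consequently,

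$$
0\preceq S\preceq2I,\qquad\operatorname{tr}S=M_2,\qquad\operatorname{tr}S^2=\tfrac32M_2. \tag{10}
$$

#### The case of $\sigma_\xi^2$

Apply Lemma 2 with $e=e_j$, $j\in\mathcal A$. Since $P^\top e=e$,

$$
HP^\top(I-H)e=H(I-P^\top)He=\sqrt{h(1-h)}\;H(v-P^\top v).
$$

Put $D=v^\top Sv$. The unit vector $P^\top v$ is orthogonal to $e$, so

$$
P^\top v=(1-D)v+w,\qquad w\perp e,v,\qquad\|w\|^2=D(2-D).
$$

Therefore

$$
H(v-P^\top v)=D\sqrt{1-h}\;u-H'w.
$$

The two terms are orthogonal. Almost surely $w\ne0$, since $P$ is not $\pm I$ on $e^\perp$. Given $(h,v)$, the ratio $b=\|H'w\|^2/\|w\|^2$ has law $\mathrm{Beta}(\frac{r-1}2,\frac{d-1}2)$, so it is independent of $(h,v)$. Taking squared norms proves **(b)**.

By Lemma 1, each of the inequalities

$$
h\le\frac{\langle r\rangle}M,\qquad1-h\le\frac{\langle d\rangle}M,\qquad b\le\frac{\langle r-1\rangle}{M-2},\qquad\frac D2\le\frac{\langle M_2/2\rangle}{M-1}
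$$

fails with probability at most $e^{-t^2/2}$. Substituting them into (1), with $2-D\le2$, proves **(d)**.

The beta moments are

$$
\mathbb E[h(1-h)]=\frac{rd}{M(M+2)},\qquad
\mathbb E[h(1-h)^2]=\frac{rd(d+2)}{M(M+2)(M+4)},\qquad
\mathbb Eb=\frac{r-1}{M-2}.
$$

Lemma 1 on $e^\perp$, together with (10), gives

$$
\mathbb ED^2=\frac{M_2(M_2+3)}{M^2-1},\qquad\mathbb E[D(2-D)]=\frac{M_2(2M-M_2-1)}{M^2-1}.
$$

By independence, $\mathbb E\sigma_j^2=\omega M_2\Lambda$ for every $j\in\mathcal A$.

#### The case of $\sigma_\eta^2$

We first check that $\mathbb E\sigma_j^2$ is the same for all $j\in\mathcal O$. With $K=I-H$, (9) reads

$$
r\,\mathbb E\sigma_j^2=\sum_{i,k}\mathbb E\bigl[K_{ji}H_{\pi(i)\pi(k)}K_{kj}\bigr].
$$

By invariance under coordinate sign changes, a term vanishes unless $i,k,\pi(i),\pi(k)$ are equal in pairs. Since $\pi$ has no 2-cycles, this leaves $i,k\in\mathcal A$ or $i=k\in\mathcal O$. By invariance under coordinate permutations, each term depends only on which indices coincide. The terms with $i,k\in\mathcal A$ thus do not depend on $j\in\mathcal O$. Among the others, one has $i=j$, one has $\pi(i)=j$, and $M_2-2$ have neither. This proves the claim.

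Now put $x=y/\|y\|$. The length $\|y\|=\|\beta\|$ is independent of $(x,H)$ and has mean square $1$. By rotational invariance, $x$ is uniform and, given $x$, the projection $K$ is uniform of rank $d$ on $x^\perp$. Hence $\mathbb E[K\mid x]=\frac d{M-1}(I-xx^\top)$. Lemma 1 and (10) yield

$$
M_1\mathbb E\sigma_\xi^2+M_2\mathbb E\sigma_\eta^2=\mathbb E\|z\|^2
=\frac d{M-1}\,\mathbb E\bigl[1-(1-x^\top Sx)^2\bigr]=\omega M_2(M+M_1+1).
$$

Subtracting $M_1\omega M_2\Lambda$ proves **(c)** and completes the proof of Theorem 1. ∎

### A.4 Proof of Corollary 1

Uniformly in the parameters,

$$
M^2\omega=1-q+O(1/M),\qquad\Lambda=(1-q)p+q(2-p)+O(1/M). \tag{11}
$$

Substitution in (2) gives (4).

For (5), note that $\mathbb E\sigma_\xi^2=\theta M\Lambda/r$. Since $M_2\ge3$ and $d<M$,

$$
M\Lambda\le M_2+\frac{3(d+2)}{M+4}+2(r-1)\le M_2+2r+\frac d{M+2}.
$$

Also $\theta M_2/r\le M_2^2/M^3$, and $\kappa=d/(r(M+2))\le1$ satisfies $\kappa\le\sqrt{6\kappa}$. Thus $\mathbb E\sigma_\xi^2\le R_2+\theta$. The second inequality follows from $R_2\ge\theta(1+M_2/r)$.

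For (6), write $\gamma=\prod_{i=0}^{r-1}\mathbb EB_i^{3/r}$ with $B_i\sim\mathrm{Beta}(\frac{r-i}2,\frac d2)$. Jensen's inequality gives

$$
0<\gamma\le\prod_i(\mathbb EB_i^3)^{1/r}\le\frac{r(r+2)(r+4)}{M(M+2)(M+4)}\le15q^3.
$$

Since $1/M\le q$, we get $MR_3=2-2p+O(q+q^3/p)$. By (4), $M\,\mathbb E\sigma_\eta^2=2-2p+p^2+O(q)$.

For (7), the bracket in (X4) equals $\omega[(M-1)(M+2)-rM_1]$. Using (2) and (11) for the second identity below,

$$
\frac{R_4}{\omega M}=(2-p)\Bigl(1-q+pq+\frac{M-2}{M^2}\Bigr),
$$

$$
\frac{\mathbb E\sigma_\eta^2}{\omega M}=(2-p)(1-q+pq)-p(1-p)(1-q)+O(1/M).
$$

Divide, using $1-q+pq\ge\max(1-q,p)$. Finally,

$$
\varepsilon\le\frac{p(1-p)}{2-p}=3-(2-p)-\frac2{2-p}\le3-2\sqrt2.\qquad∎
$$

### A.5 Proof of Theorem 2

Multiply $x=y/\|y\|$ by an independent $\chi_M$ variable to obtain a standard Gaussian vector $g$. Put $c=x^\top Px$ and $w=Pg-cg\in g^\perp$. Then $z$ is a positive multiple of $Kw$. Given $g$, Lemma 2 applied to $K$ on $g^\perp$ shows that $Kw$ has the law of

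$$
Z=Bw+\sqrt{B(1-B)}\,\frac{\|w\|}{\|\Pi g'\|}\,\Pi g'.
$$

Here $B\sim\mathrm{Beta}(\frac d2,\frac{r-1}2)$, the standard Gaussian vector $g'$, and $g$ are independent, and $\Pi$ projects onto $\{g,w\}^\perp$. For $r=1$, this holds directly with $B=1$.

By Lemma 1 and the law of large numbers, in probability,

$$
B\to1-q_0,\qquad c\to1-p_0,\qquad\|w\|^2/\|\Pi g'\|^2\to p_0(2-p_0).
$$

Moreover $\|g'-\Pi g'\|^2\sim\chi_2^2$, and $\|g\|_\infty$ and $\|g'\|_\infty$ are $O_{\Pr}(\sqrt{\log M})$. Therefore $\|Z-\zeta\|_\infty=o_{\Pr}(\sqrt{\log M})$, where

$$
\zeta_j=(1-q_0)\bigl(g_{\pi(j)}-(1-p_0)g_j\bigr)+\sqrt{q_0(1-q_0)p_0(2-p_0)}\;g_j'.
$$

Each $\zeta_j$ is a centered Gaussian, with variance $V_\xi$ on $\mathcal A$ and $V_\eta>V_\xi$ on $\mathcal O$, both evaluated at $(p_0,q_0)$.

Taking alternate edges along each cycle of $\pi$ gives at least $M_2/3$ indices $j\in\mathcal O$ whose pairs $\{j,\pi(j)\}$ are disjoint. The corresponding $\zeta_j$ are independent. Recall that $\rho(m)\sim\sqrt{2\log m}$ and $\psi(m)\sim1/\rho(m)$. Apply (8), whose first bound needs no independence, to obtain

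$$
\max_{j\in\mathcal A}\frac{|Z_j|}{\sqrt{2\log M}}\le\sqrt{V_\xi}+o_{\Pr}(1),\qquad
\max_{j\in\mathcal O}\frac{|Z_j|}{\sqrt{2\log M}}\ge\sqrt{V_\eta}-o_{\Pr}(1).
$$

Hence $\Pr(\hat j\in\mathcal O)\to1$. The same asymptotics for $\rho$ and $\psi$, together with (4), give $T\to\infty$. ∎
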